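# Sharp Lower Bounds on the Observer Gain of Identification-Based Adaptive Internal Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** The regulator of Bin, Bernard and Marconi couples an extended high-gain observer with an internal model of order $n$ whose output map is identified online. We determine, up to constant factors, the least threshold above which all observer gains keep its zero-error equilibria stable. The plant is a chain of at least two integrators, and the stabilizer, the observer polynomial and the clock bounds are fixed. The disturbances are sinusoids in a fixed band whose amplitudes may vanish. The filter and the nonlinear model set are arbitrary, and the identifier is only assumed to settle on constant data. For one sinusoid of unknown frequency and relative prediction error $\delta$, the least threshold has order $1+n(\delta^{-1/n}-1)$, and it is attained without adaptation. For $m$ sinusoids whose frequencies are revealed by one of finitely many constant offsets, the worst-case order is $1+km/(m+n)$, where $k=\min\{m,\lceil\log(2/\delta)\rceil\}$ and $n\ge 2k+1$. An exact model of the standard order therefore needs a threshold linear in $m$, and a bounded threshold needs an order quadratic in $m$.

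## I. Introduction

This paper asks how much feedback gain is needed to use an accurate internal model. The plant is the chain of integrators

$$\dot x=Ax+B\,(u-d(w)),\qquad y=x_1, \tag{1}$$

where $x\in\mathbb R^r$, $r\ge2$, $(A,B)$ is in Brunovský form, $y$ is measured, and $w$ is generated by an exosystem. The input that keeps $y$ at zero is $d(w)$. This plant belongs to the class treated by Bin, Bernard and Marconi in [1]. It has no zero dynamics and a known input gain, so their standing assumptions hold trivially.

Many internal models consist of a fixed Hurwitz filter followed by a designed or adapted output map [2]–[4]. They are usually stabilized by high gain, and it is observed in [1] that richer models tend to need more of it. Building on [5], [6], the regulator of [1] fixes the stabilizer in advance and moves the high gain into an extended observer. Theorem 1 of [1] bounds the asymptotic regulation error by a multiple of the prediction error of the identified model, for all observer gains $\ell$ above a threshold.

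That threshold depends on the filter, the model set and the identifier in a way that is not quantified. It is thus left open whether a good design can make the prediction error small while the threshold stays bounded. We prove lower bounds on the threshold needed for local stability, and we construct designs that attain them.

Sections II and III fix the exosystems and the regulator. Section IV states the results. The optimal designs are built in Section V, Section VI gives examples, and Section VII proves the lower bounds.

*Notation:* $\mathbb C_+$ is the open right half-plane, $\mathrm i$ is the imaginary unit, and "the axis" is the imaginary axis. We write $\log^\pm t:=\max\{\pm\log t,0\}$. For a rational function $f$ we set

$$\mathcal B(f):=\sup_{\omega\in\mathbb R}|\omega|\,|1-f(\mathrm i\omega)|.$$

If $|f|,|g|\le1$, then $|1-fg|\le|1-f|+|1-g|$. Hence $\mathcal B$ is subadditive over products of functions bounded by one on the axis. The letters $c,C$ denote positive constants that may change from line to line. They depend only on the *fixed data* listed in Section III-A.

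## II. The Framework

### A. Standing Assumptions

The exosystem has state $w=(\rho,w_1,\dots,w_m)\in\mathbb R\times\mathbb C^m$ and reads

$$\dot\rho=0,\qquad \dot w_j=\mathrm i\,\omega_j(\rho)w_j,\qquad d(w)=d_0(\rho)+\sum_{j=1}^m\operatorname{Re}w_j, \tag{2}$$

with smooth functions $\omega_j$. With $|w|_{\rm o}:=\sum_j|w_j|$, it evolves in the compact invariant set

$$W:=\{w:\ \rho\in\mathcal P,\ |w|_{\rm o}\le1\}.$$

We call $\rho$ the *mode*, and we assume $\omega_j(\mathcal P)\subseteq[1,2]$. Two cases are considered.

**E1) One unknown frequency:** $m=1$, $\mathcal P=[1,2]$, $\omega_1(\rho)=\rho$ and $d_0=0$.

**E2) Labelled frequencies:** $m\ge1$, $\mathcal P\subset[0,1]$ is finite, and $d_0(\rho)=\rho$.

The designer knows (2) and $W$, but not $w$. In E2 identification is easy, since the mean of the disturbance reveals all the frequencies. In both cases $|d|\le2$ and $|\dot d|\le2$, uniformly in $m$.

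### B. Previous Approaches

Known obstructions in nonlinear regulation concern the order of the regulator [7] or its robustness. In particular, [8] exhibits plants for which no smooth finite-dimensional regulator keeps asymptotic regulation under all small $C^0$ perturbations. The gain conditions in [1], [3]–[6], and in recent nonadaptive designs such as [9], are sufficient conditions. When the period is known, the gain can be made independent of the number of oscillators [10]. For known linear plants, one can also identify the frequencies from a residual that does not depend on the input [11]. Both of these architectures differ from that of [1].

Integral constraints on the sensitivity function are classical [12] and guide narrow-band designs [13]. Overparametrization is known to help against noise amplification [14]. Integral constraints restrict attenuation once a sensitivity peak or a roll-off is prescribed. Neither is prescribed in [1], where the filter may be arbitrarily fast and the output map arbitrarily steep.

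Our proofs use three classical ideas. Stability over a range of gains is an omitted-value condition on a holomorphic function, as in Tannenbaum's solution of the gain margin problem [15]. We combine this with a rescaling argument in the spirit of Zalcman [16]. Finally, the ratio $m^2/n$ is familiar from the Erdős–Turán inequality and from the study of multiple zeros of polynomials [17], [18].

### C. Contribution of the Paper

We show that stability for all large observer gains imposes, by itself, an integral constraint on the prediction error of the internal model (Lemma 6). The constants do not depend on the order, the poles or the norm of the model. The main step is that, for $r\ge2$, high gain cannot be hidden inside the internal model (Lemma 5). We deduce lower bounds on the threshold, and we match them within the regulator class of [1]. We are not aware of earlier lower bounds on this threshold.

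## III. The Regulator

### A. Fixed Data and Designs

For (1), and with a linear stabilizer, the regulator of [1] flows according to

$$\begin{aligned}
\dot\eta&=F\eta+Gu,\\
\dot{\hat x}&=A\hat x+B(\hat\sigma+u)+\operatorname{col}(\ell h_1,\dots,\ell^rh_r)(y-\hat x_1),\\
\dot{\hat\sigma}&=-\psi(\theta,\eta,u)+\ell^{r+1}h_{r+1}(y-\hat x_1),\\
u&=\operatorname{sat}(-\hat\sigma+K\hat x).
\end{aligned} \tag{3}$$

The identifier state $(\xi,\theta)$ is constant during flows. A clock ticks at intervals of length between $\underline T>0$ and $\overline T$. At each tick

$$\xi^+=\varphi(\xi,\eta,u),\qquad\theta^+=\vartheta(\xi), \tag{4}$$

and the other variables are unchanged.

The *fixed data* are $r$, $K$, $h_1,\dots,h_{r+1}$, $\underline T$, $\overline T$, the function $\operatorname{sat}$, and a compact set $\mathcal K_0$ of initial values of $(x,\hat x,\hat\sigma)$. The monic polynomials

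$$\chi(s):=\det(sI-A-BK)=\sum_{i=0}^r\chi_is^{r-i},\qquad h(s):=\sum_{j=0}^{r+1}h_js^{r+1-j}$$

are Hurwitz. The function $\operatorname{sat}$ is bounded, $C^1$, and equal to the identity on $[-\bar u,\bar u]$. As in [1], $\bar u$ is chosen from the ideal closed loop. We require $\bar u\ge4+|Kx(t)|$ along all solutions of $\dot x=(A+BK)x+B\nu$, $|\nu|\le1$, that start within distance one of the $x$-projection of $\mathcal K_0$. A solution *from* $\mathcal K_0$ has $(x,\hat x,\hat\sigma)(0)\in\mathcal K_0$, $w(0)\in W$, and arbitrary $(\eta,\xi,\theta)(0)$.

A *design of order* $n$ consists of the following choices:

- a pair $(F,G)$ with $F\in\mathbb R^{n\times n}$ Hurwitz;
- a model $\hat\gamma(\theta,\eta)$ that is $C^1$ in $\eta$, with $\partial\hat\gamma/\partial\eta$ locally Lipschitz in $(\theta,\eta)$;
- a level $\bar\psi>0$, where $\psi$ is $\frac{\partial\hat\gamma}{\partial\eta}(\theta,\eta)(F\eta+Gu)$ clipped to $[-\bar\psi,\bar\psi]$, as suggested in [1];
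- an identifier $(\varphi,\vartheta)$ that satisfies A1 below.

The steady-state response of the filter to $d(w)$ is

$$\tau(w):=-F^{-1}Gd_0(\rho)+\sum_j\operatorname{Re}\big[(\mathrm i\omega_jI-F)^{-1}Gw_j\big].$$

Put $\bar\eta_\rho:=\tau(\rho,0)$.

**A1)** *For each $\rho\in\mathcal P$, the map $\varphi(\cdot,\bar\eta_\rho,d_0(\rho))$ has a fixed point $\bar\xi_\rho$ at which $\vartheta$ is continuous. For each $\epsilon>0$ there is $\epsilon'>0$ such that every solution of (4) driven by data within $\epsilon'$ of $(\bar\eta_\rho,d_0(\rho))$ satisfies $\limsup|\xi-\bar\xi_\rho|\le\epsilon$.*

This follows from the stability and regularity items of the identifier requirement of [1] whenever the steady state for constant data is a single point. Both identifiers constructed in [1] satisfy A1, with no excitation condition. The least-squares identifier is a linear contraction driven by a continuous function of the data. The mini-batch identifier is a shift register. Both have continuous output maps.

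We set $\bar\theta_\rho:=\vartheta(\bar\xi_\rho)$. By A1, $\bar\xi_\rho$ and $\bar\theta_\rho$ depend on $\rho$ only through the constant data $(\bar\eta_\rho,d_0(\rho))$.

### B. Accuracy and Threshold

As in [1], the prediction error is evaluated on the ideal data $(\tau(w),d(w))$.

**Definition 1.** A design has *accuracy* $\delta\in[0,1]$ if, for every solution of (2) in $W$ and every admissible sequence of ticks, the identifier driven by the ideal data has a solution $(\xi^\star,\theta^\star)$ such that

$$\varepsilon^\star:=d(w)-\hat\gamma(\theta^\star,\tau(w))\quad\text{satisfies}\quad\limsup_{t\to\infty}|\varepsilon^\star|\le\delta|w|_{\rm o}.$$

A design of accuracy $0$ is called *exact*.

When $w\equiv(\rho,0)$, the closed loop has the *rest point*

$$x=\hat x=0,\qquad\hat\sigma=-d_0(\rho),\qquad(\eta,\xi,\theta)=(\bar\eta_\rho,\bar\xi_\rho,\bar\theta_\rho).$$

**Definition 2.** The *threshold* $\ell^\star\in[1,\infty]$ of a design is the infimum of all $\ell_0\ge1$ such that every rest point is Lyapunov stable for every $\ell>\ell_0$.

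### C. The Error Dynamics

Let $e:=\operatorname{col}(\hat x-x,\hat\sigma+d)$, $\tilde\eta:=\eta-\tau(w)$, $\tilde u:=u-d$ and $v:=\psi-\dot d$. The state $(e,x,\tilde\eta)$ does not jump, and

$$\begin{aligned}
\dot e_i&=e_{i+1}-\ell^ih_ie_1\quad(i\le r),&\dot e_{r+1}&=-v-\ell^{r+1}h_{r+1}e_1,\\
\dot x&=Ax+B\tilde u,&\dot{\tilde\eta}&=F\tilde\eta+G\tilde u.
\end{aligned} \tag{5}$$

While $u$ is not saturated, $\tilde u=Kx-\sum_{i=0}^r\chi_{r-i}e_{i+1}$. Then (5) is a Hurwitz cascade with input $v$ and characteristic polynomial $H_\ell\chi q_F$, where

$$H_\ell(s):=\ell^{r+1}h(s/\ell),\qquad q_F(s):=\det(sI-F).$$

In terms of transfer functions, $H_\ell e_1=-v$ and $e_{i+1}=\sum_{j\le i}h_j\ell^js^{i-j}e_1$. Hence

$$y=\frac{M_\ell}{\chi H_\ell}\,v,\qquad\tilde u=s^ry,\qquad M_\ell(s):=\sum_{i+j\le r}\chi_ih_j\ell^js^{r-i-j}. \tag{6}$$

For a row vector $\Gamma$, define the *prediction-error filter*

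$$f(s):=1-\Gamma(sI-F)^{-1}G. \tag{7}$$

It is real rational, it has no poles in $\overline{\mathbb C_+}$, and $f(\infty)=1$. Closing (5) with $v=\Gamma\dot{\tilde\eta}$ gives a linear system with characteristic polynomial

$$D_\ell:=\chi H_\ell q_F\,(1-Z_\ell),\qquad Z_\ell:=(1-f)\frac{s^{r+1}M_\ell}{\chi H_\ell}. \tag{8}$$

## IV. Main Results

We say that a design of accuracy $\delta$ *regulates above* $\ell_0$ if, for every $\ell>\ell_0$, the rest points are stable and all solutions from $\mathcal K_0$ are bounded and satisfy

$$\limsup_{t\to\infty}|y(t)|\le C\,\delta\,|w|_{\rm o}/\ell. \tag{9}$$

Recall that $r\ge2$ and that every design satisfies A1. The constants below do not depend on $m$, $n$, $\delta$, the exosystem or the design.

**Theorem 1.** *Consider E1. For $n\ge1$ and $\delta\in(0,1]$ let*

$$\Lambda_1:=1+n\big(\delta^{-1/n}-1\big).$$

1. *Every design of order $n$ and accuracy $\delta$ has $\ell^\star\ge c\Lambda_1$. No design is exact.*
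2. *Some design of order $n$ and accuracy $\delta$, with a fixed linear model, regulates above $C\Lambda_1$.*

**Theorem 2.** *For $m,n\ge1$ and $\delta\in[0,1]$ let*

$$k:=\min\{m,\lceil\log(2/\delta)\rceil\},\qquad\Lambda_2:=1+\frac{km}{m+n},$$

*with $k=m$ if $\delta=0$.*

1. *For each $m$ there is an exosystem of type E2 on which, for all $n$ and $\delta$, every design of order $n$ and accuracy $\delta$ has $\ell^\star\ge c\Lambda_2$.*
2. *If $n\ge2k+1$, then for every exosystem of type E2 some design of order $n$ and accuracy $\delta$ regulates above $C\Lambda_2$. It uses an affine model and a mini-batch identifier in the sense of [1].*

Since $\Lambda_1\ge1+\log(1/\delta)$, Theorem 1 shows that no bounded threshold supports arbitrarily accurate models for E1, whatever their order. The reason is that a stable identifier cannot tell faint sinusoids from the zero signal.

The offset in E2 removes this difficulty. The lower bound of Theorem 2 has a different cause: one filter must serve all the modes.

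**Remark 1.** The results concern the architecture (3)–(4). Like Theorem 1 of [1], they concern a threshold above which *all* gains work, and they do not exclude stable gains below $\ell^\star$. We require stability of the zero-error steady state, which is a stated aim of [1, Sec. II-C]. Loops that converge without being stable are not covered. The lower bounds use that amplitudes may vanish, as they may in the example of [1]. We make no claim for $r=1$.

**Remark 2.** For every design, the linearized regulator from $y$ to $u$ behaves at high frequency as

$$-s^{-1}\sum_{j=1}^{r+1}\chi_{r+1-j}h_j\ell^j.$$

A lower bound on $\ell$ is therefore also a lower bound on the amplification of high-frequency measurement noise.

## V. On the Design of Internal Models

This section proves the second claim of each theorem. The following lemma, proved in Appendix A, reduces the task to finding filters with small $\mathcal B(f)$.

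**Lemma 1.** *Let $\Lambda\ge1$, $\bar\psi=5\Lambda$ and $\ell\ge C\Lambda$. Along every solution from $\mathcal K_0$, the variables $(\eta,\hat x,\hat\sigma)$ are bounded and $|x|\le C$ at all times.*

*Suppose also that (7) satisfies $|f|\le1$ on the axis and $\mathcal B(f)\le\Lambda$. Then $D_\ell$ is Hurwitz. Moreover, every such solution along which $\partial\hat\gamma/\partial\eta$ is eventually equal to $\Gamma$ satisfies*

$$\limsup_{t\to\infty}|y|\le\frac C\ell\,|w|_{\rm o}\max_j|f(\mathrm i\omega_j(\rho))|.$$

The level $5\Lambda$ meets the requirement of [1] that clipping be inactive on the ideal data. Indeed, $\mathcal B(f)\le\Lambda$ gives $|\Gamma\dot\tau|\le\Lambda$ and $|\Gamma G|\le\Lambda$. Hence $|\Gamma(F\tau(w)+Gu)|\le5\Lambda$ for $w\in W$ and $|u|\le2$.

### A. A Fixed Model for One Sinusoid

Put $t:=\log(1/\delta)$, $j:=\min\{n,1+\lfloor t\rfloor\}$, $\lambda:=2e^{t/j}$ and

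$$f(s):=\Big(\frac s{s+\lambda}\Big)^j.$$

Then $|f|\le1$ on the axis, $|f(\mathrm i\omega)|\le\delta$ for $\omega\in[1,2]$, and $\mathcal B(f)\le j\lambda$. If $n>t$, then $j\lambda\le2e(1+t)\le2e\Lambda_1$. If $n\le t$, then $j\lambda=2ne^{t/n}\le4\Lambda_1$.

Let $(F,G)$ be controllable with $q_F=(s+\lambda)^n$, and choose $\Gamma$ so that (7) holds. Take $\hat\gamma(\theta,\eta)=\Gamma\eta$, $\varphi=0$ and $\vartheta=0$. Then $\varepsilon^\star=\operatorname{Re}[f(\mathrm i\rho)w_1]$, so the design has accuracy $\delta$. Lemma 1, with $\Lambda=2e\Lambda_1$, proves claim 2 of Theorem 1. $\square$

### B. An Adaptive Model for Labelled Sinusoids

The next lemma is proved in Appendix B. Note that the poles do not depend on the frequencies.

**Lemma 2.** *Let $1\le k\le m$, $N\ge2k$ and $\omega_1,\dots,\omega_m\in[1,2]$. There is a real rational $f$ with $f(\infty)=1$, whose only pole is $-2$, of order at most $N$, such that $|f|\le1$ on the axis and*

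$$\max_j|f(\mathrm i\omega_j)|\le e^{-k},\qquad\mathcal B(f)\le C\Big(1+\frac{km}{m+N}\Big).$$

*If $k=m$, one can have $f(\mathrm i\omega_j)=0$ for all $j$.*

Apply Lemma 2 to each mode, with $N=n-1$. This gives filters $f_\rho$ with $|f_\rho(\mathrm i\omega_j(\rho))|\le\delta/2$ and $\mathcal B(f_\rho)\le\Lambda:=C\Lambda_2$. Set $\bar\psi=5\Lambda$. For one controllable pair $(F_1,G_1)$ with characteristic polynomial $(s+2)^N$, write

$$f_\rho=1-\Gamma_\rho(sI-F_1)^{-1}G_1.$$

The internal model has state $\eta=(\eta_0,\eta')\in\mathbb R\times\mathbb R^N$ and is given by

$$\dot\eta_0=\alpha(u-\eta_0),\qquad\dot\eta'=F_1\eta'+G_1u,\qquad\hat\gamma(\theta,\eta)=\theta_0+\theta_1\eta',$$

with $\alpha\in(0,1)$ fixed below.

Let $\beta_0>0$ be less than half of every distance between distinct modes. Let $\Gamma(\cdot)$ be a Lipschitz curve in the convex hull of the $\Gamma_\rho$ that equals $\Gamma_\rho$ on $[\rho-\beta_0,\rho+\beta_0]$. Let $\Pi$ be the projection onto a closed ball containing all steady-state values of $\eta'$. Define

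$$\xi^+=(\eta,u),\qquad\vartheta(\eta,u):=\big(u-\Gamma(\eta_0)\Pi\eta',\ \Gamma(\eta_0)\big).$$

The map $\vartheta$ is Lipschitz and fits every ideal sample exactly. This is the mini-batch identifier of [1] with window length one and squared loss.

The first component $\tau_0$ of $\tau$ satisfies $|\tau_0-\rho|\le\alpha$. Since $u=d+\dot x_r$, the variable $z:=\eta_0-\tau_0-\alpha x_r$ obeys $\dot z=-\alpha(z+\alpha x_r)$. Lemma 1 therefore gives $\limsup|\eta_0-\rho|\le C\alpha$, uniformly in $\ell\ge C\Lambda$. Fix $\alpha$ so that $\max\{1,C\}\alpha<\beta_0$. Then eventually $\theta_1=\Gamma_\rho$, and Lemma 1 gives (9). The states $(\xi,\theta)$ are bounded because $(\eta,u)$ is.

On the ideal data, $\theta_1^\star=\Gamma_\rho$ after two ticks. With $t'$ an earlier tick, we then have

$$\varepsilon^\star(t)=\sum_j\operatorname{Re}\big[f_\rho(\mathrm i\omega_j)\,(w_j(t)-w_j(t'))\big],$$

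so the design has accuracy $\delta$.

Finally, consider a solution that starts near a rest point. It stays near that point until the first tick, by continuity. Afterwards, for as long as it remains near, $\theta_1=\Gamma_\rho$ and the flow is linear with the Hurwitz polynomial $D_\ell$. Moreover, $(\xi,\theta)$ is a Lipschitz function of earlier samples and of $\xi(0)$. Hence the rest point is stable, which proves claim 2 of Theorem 2. $\square$

## VI. Examples

*A fixed filter with a growing model set.* The numerical example of [1] uses $r=2$, a filter of order six, and polynomial models of increasing degree. Apply the same tuning to (1) and E1. Theorem 1 gives $\ell^\star\ge c\,\delta^{-1/6}$, with $c$ independent of the degree. The same bound holds for any other model set, including smooth neural networks.

*The standard order.* In E2 the exosystem has dimension $2m+1$, so [1] prescribes $n=4m+4$. By Theorem 2, the optimal worst-case threshold of exact designs is as follows, up to constant factors.

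| Order $n$ | $4m+4$ | $m^{3/2}$ | $m^2$ or more |
|---|---|---|---|
| Threshold | $m$ | $\sqrt m$ | $1$ |

If $n=4m+4$ and $k<m$, the optimal order is $1+\log(1/\delta)$. In this regime the filter built in Appendix B does not depend on the frequencies. Adaptation then improves the worst-case threshold by at most a constant factor.

*Known frequencies.* If $\mathcal P$ is a single point, take

$$f(s)=\prod_{j=1}^m\frac{s^2+\omega_j^2}{(s+1/m)^2+\omega_j^2},\qquad\hat\gamma=\Gamma\eta+f(0)\rho.$$

Each of the $2m$ complex first-order factors is bounded by one on the axis. For $|\omega|\ge4$, each differs from one by at most $2/(m|\omega|)$. Thus $\mathcal B(f)\le8$, and Lemma 1 gives an exact design of order $2m$ with a bounded threshold. The term $m^2/n$ is therefore the cost of fixing the filter before the mode is known.

## VII. Proof of the Lower Bounds

### A. Linearization at the Rest Points

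Fix a design and a mode $\rho$. Let $f$ be given by (7), with $\Gamma:=\frac{\partial\hat\gamma}{\partial\eta}(\bar\theta_\rho,\bar\eta_\rho)$.

**Lemma 3.** *If the design has accuracy $\delta$, then $|f(\mathrm i\omega_j(\rho))|\le C\delta$ for all $j$. If $\ell>\ell^\star$, then $D_\ell$ has no zeros in $\mathbb C_+$.*

*Proof.* Let $\omega=\omega_j(\rho)$. Take $w_j(t)=\lambda e^{\mathrm i\omega t}$, with the other oscillators at zero, and let $\lambda\downarrow0$. The ideal data are within $O(\lambda)$ of the constant data. By A1, $\limsup|\theta^\star-\bar\theta_\rho|=o(1)$. Since $\theta^\star$ is constant between ticks, for $t,t'$ in the same sufficiently late flow interval we have

$$\varepsilon^\star(t)-\varepsilon^\star(t')=\lambda\operatorname{Re}\big[f(\mathrm i\omega)(e^{\mathrm i\omega t}-e^{\mathrm i\omega t'})\big]+o(\lambda).$$

By compactness, the oscillation of $\operatorname{Re}(ze^{\mathrm i\omega t})$ on any interval of length $\underline T$ is at least $c|z|$, uniformly in $\omega\in[1,2]$. Hence $c|f(\mathrm i\omega)|\le2\delta+o(1)$, which proves the first claim.

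Now let $w\equiv(\rho,0)$. Near the rest point, saturation and clipping are inactive, and

$$v=\frac{\partial\hat\gamma}{\partial\eta}(\theta,\eta)\,\dot{\tilde\eta}.$$

Thus $z:=(e,x,\tilde\eta)$ satisfies $\dot z=(\mathcal A+E)z$. Here $\mathcal A$ has characteristic polynomial $D_\ell$, and $E\to0$ as $(\theta,\eta)\to(\bar\theta_\rho,\bar\eta_\rho)$. In particular, the identifier dynamics have no first-order effect.

Suppose that $\mathcal A$ has an eigenvalue $s_0\in\mathbb C_+$. For all but finitely many $\beta\in(0,\operatorname{Re}s_0)$, the equation

$$(\mathcal A-\beta I)^\top Y+Y(\mathcal A-\beta I)=I$$

has a symmetric solution. Testing it on an eigenvector for $s_0$ shows that $V:=z^\top Yz$ takes positive values. Near the rest point $\dot V\ge2\beta V$, and $V$ does not jump. Solutions with $V(0)>0$ therefore leave a fixed neighborhood, so the rest point is unstable. $\square$

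### B. An Integral Constraint

We may assume $\ell^\star<\infty$. Define

$$b_\ell:=\frac{s^{r+1}M_\ell}{H_\ell(0)\chi},\qquad a_\ell:=\frac{h(s/\ell)}{h(0)}-b_\ell,\qquad\Delta_\ell:=a_\ell+fb_\ell. \tag{10}$$

By (8),

$$D_\ell=H_\ell(0)\,\chi\,q_F\,\Delta_\ell. \tag{11}$$

The polynomial $H_\ell(0)\chi a_\ell$ is the sum of the terms $\chi_ih_j\ell^js^{2r+1-i-j}$ with $i+j\ge r+1$. Those with $j=r+1$ add up to $H_\ell(0)\chi$. The others have degree at most $r$ in $s$ and in $\ell$. Therefore

$$|a_\ell(s)-1|\le C/\ell\qquad(s\in\overline{\mathbb C_+},\ \ell\ge1). \tag{12}$$

By Lemma 3, $\Delta_\ell$ has no zeros in $\mathbb C_+$ when $\ell>\ell^\star$.

**Lemma 4.** *For $\ell>\ell^\star$ there is a holomorphic $\Phi_\ell:\mathbb C_+\to\mathbb C_+$, positive on $(0,\infty)$, with $\Delta_\ell=\Phi_\ell^{2r+2}$. Consequently,*

$$|\Delta_\ell'(s)/\Delta_\ell(s)|\le(2r+2)/\operatorname{Re}s. \tag{13}$$

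*Proof.* Fix $s\in\mathbb C_+$. As a function of $1/t$, $\Delta_t(s)$ is a polynomial of degree at most $r+1$ with constant term one. It is thus a product of at most $r+1$ factors $1-z_i/t$, with $z_i\notin[\ell,\infty)$. For $t\ge\ell$, no factor lies in $(-\infty,0]$.

The sum of the principal logarithms of these factors at $t=\ell$ has imaginary part of modulus less than $(r+1)\pi$. This sum equals

$$-\int_\ell^\infty\frac{\partial_t\Delta_t(s)}{\Delta_t(s)}\,dt,$$

which is holomorphic in $s$ and real for real $s$. Dividing by $2r+2$ and exponentiating gives $\Phi_\ell$. The Schwarz–Pick inequality $|\Phi_\ell'|\le\operatorname{Re}\Phi_\ell/\operatorname{Re}s$ yields (13). $\square$

A filter $f$ that is small over a very wide band would act as a large gain inside the internal model. The next lemma excludes this. It is the only place where $r\ge2$ is used.

**Lemma 5.** *We have $f(X)\ge c$ for all real $X\ge C\ell^\star$.*

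*Proof.* Suppose not. Then for each integer $\nu\ge2$ there are a design with threshold $\ell^\star_\nu<\infty$ and a mode whose filter $f_\nu$ is below $\nu^{-(r+1)}$ at some point of $[\nu^2\ell^\star_\nu,\infty)$. Since $f_\nu(\infty)=1$, there is a largest real $X_\nu$ with $f_\nu(X_\nu)=\nu^{-(r+1)}$. It satisfies $X_\nu\ge\nu^2\ell^\star_\nu$ and $f_\nu'(X_\nu)\ge0$. On $\mathbb C_+$ set

$$g_\nu(z):=(\nu z)^{r+1}f_\nu(X_\nu z).$$

Then $g_\nu(1)=1$ and $g_\nu'(1)\ge r+1$.

Fix $t>0$ and use the gain $\ell=tX_\nu/\nu\ge t\nu\ell_\nu^\star$. It tends to infinity, and it exceeds $\ell^\star_\nu$ for large $\nu$. By (10) and (12),

$$\Delta_\ell(X_\nu z)=1+o(1)+(1+o(1))\frac{g_\nu(z)}{t^{r+1}h(0)}, \tag{14}$$

where the $o(1)$ terms are locally uniform on $\mathbb C_+$.

Take $t=1$ first. The maps $z\mapsto\Phi_\ell(X_\nu z)$ have positive real part and are bounded at $z=1$, so they are locally uniformly bounded. By (14), so are the $g_\nu$. By Montel's theorem, a subsequence converges locally uniformly to some $g$ with $g(1)=1$ and $g'(1)\ge r+1$.

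For every $t>0$, the left side of (14) is eventually zero-free. Its limit $1+g/(t^{r+1}h(0))$ is positive at $z=1$, so it is zero-free by Hurwitz's theorem. Hence $g$ omits $(-\infty,0)$. Being nonconstant, $g$ is open and omits $0$ as well.

The principal root $\sqrt g$ therefore maps $\mathbb C_+$ into itself and fixes $1$. The Schwarz–Pick inequality gives $|g'(1)|\le2$. This contradicts $g'(1)\ge r+1\ge3$. $\square$

From now on, fix $\ell:=C_1\ell^\star$ and $X:=C_2\ell$. By (10), (12) and Lemma 5, the constants $C_1\ge2$ and $C_2\ge1$ can be chosen, depending only on the fixed data, so that

$$\begin{aligned}
&|a_\ell-1|\le\tfrac14\ \text{ on }\overline{\mathbb C_+},\qquad|b_\ell(\mathrm i\omega)|\le\tfrac12\ \text{ for }|\omega|\le2,\\
&b_\ell(X)\ge1,\qquad f(X)\ge c.
\end{aligned} \tag{15}$$

Introduce the sensitivity function and the Poisson measure at $X$:

$$S:=\frac{fb_\ell}{\Delta_\ell}=1-\frac{a_\ell}{\Delta_\ell},\qquad d\mu(\omega):=\frac{X\,d\omega}{\pi(X^2+\omega^2)}.$$

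Functions integrated against $\mu$ are evaluated at $\mathrm i\omega$. The density of $\mu$ is at least $1/(2\pi X)$ on $[0,X]$, an interval that contains $[1,2]$.

We use the following form of the Poisson–Jensen formula. For $z\in\mathbb C$, the Poisson integral of $\omega\mapsto\log|\mathrm i\omega-z|$ at $s\in\mathbb C_+$ equals

$$\log|s-z^\flat|,\qquad z^\flat:=-|\operatorname{Re}z|+\mathrm i\operatorname{Im}z. \tag{16}$$

**Lemma 6.** *We have $\int\big|\log|S|\big|\,d\mu\le C$ and $\int\log^-|f|\,d\mu\le C$.*

*Proof.* The function $\Phi_\ell^{-1/2}$ has argument in $(-\pi/4,\pi/4)$. Its real part is positive and harmonic, so it dominates the Poisson integral of its boundary values. Since $\Delta_\ell(X)\ge3/4$,

$$\int|\Delta_\ell|^{-1/(4r+4)}\,d\mu\le\sqrt2\,\Phi_\ell(X)^{-1/2}\le C.$$

Hence $\int\log^-|\Delta_\ell|\,d\mu\le C$. As $|S|\le1+\frac54|\Delta_\ell|^{-1}$, also $\int\log^+|S|\,d\mu\le C$.

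The rational function $S$ has no poles in $\mathbb C_+$, and (15) gives $S(X)\ge c$. By (16),

$$\int\log|S|\,d\mu\ge\log S(X)\ge-C.$$

This proves the first bound. For the second, use

$$\log^-|f|\le\log^-|S|+\log^-|\Delta_\ell|+\log^+|b_\ell|$$

together with $|b_\ell(\mathrm i\omega)|\le C(1+|\omega|/X)^{r+1}$, which follows from (10) and (15). $\square$

### C. Proof of Claim 1 of Theorem 1

In E1 the constant data are $(0,0)$ in every mode. The filter $f$ is therefore the same for all $\rho$, and Lemma 3 gives

$$|f(\mathrm i\omega)|\le C\delta\qquad\text{for all }\omega\in[1,2]. \tag{17}$$

Since $f$ is rational and $f(\infty)=1$, the case $\delta=0$ is impossible. Put $t:=\log(1/\delta)$. By (17) and Lemma 6, $t\le CX$.

If $X<2n$, then $t/n\le C$. Hence $n(e^{t/n}-1)\le Ct\le CX$.

If $X\ge2n$, set $L:=X/n\in[2,X]$. By scaling, the mean of $\log|\mathrm i\omega-z|$ over $[0,L]$ is $\log(L+|z|)+O(1)$. Its mean over $[1,2]$ is $\log(1+|z|)+O(1)$. Both errors are bounded by absolute constants, so the first mean minus the second lies in $[-C,\log L+C]$.

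Apply this to the $n$ zeros of $q_Ff$ and to the $n$ zeros of $q_F$. With (17) it gives

$$\frac1L\int_0^L\log|f(\mathrm i\omega)|\,d\omega\le-t+C+n\log(CL).$$

By Lemma 6, the left side is at least $-CX/L=-Cn$. Thus $t\le n\log(CX/n)$, that is, $ne^{t/n}\le CX$.

In both cases $\Lambda_1\le CX\le C\ell^\star$. $\square$

### D. Proof of Claim 1 of Theorem 2

*The exosystem.* Take one mode for each pair of integers

$$1\le p\le P\le\lceil40(m^2+r)/m\rceil.$$

Give the modes distinct labels in $[0,1]$, and assign to the mode $(P,p)$ the frequencies

$$\omega_j=1+\frac{p-1+j/m}{P},\qquad j=1,\dots,m.$$

They lie in the $p$-th of $P$ equal subintervals of $[1,2]$.

If $n>m^2$, or if $k$ is below a given constant, then $\Lambda_2\le C$ and the claim follows from $\ell^\star\ge1$. We therefore assume that $n\le m^2$ and that $k$, and hence $m$, is large.

*A mode on which the filter has few poles.* Let $P:=\lceil40(n+r)/m\rceil$ and $R:=1/P$. Then $R\ge cm/(m+n)$, so it suffices to prove

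$$X\ge ckR. \tag{18}$$

Let $\nu_p$ be the midpoint of the $p$-th subinterval, and put $s_p:=R+\mathrm i\nu_p$. For $\operatorname{Re}z\le0$, the function $\omega\mapsto\operatorname{Re}(R+\mathrm i\omega-z)^{-1}$ is positive and unimodal. Its integral is $\pi$ and its maximum is at most $1/R$. Hence

$$\sum_{p=1}^PR\operatorname{Re}\frac1{s_p-z}\le\pi+1<5.$$

Sum this over the $n+r$ zeros of $\chi q_F$, which do not depend on the mode. For some $p$ we obtain

$$R\operatorname{Re}\frac{(\chi q_F)'}{\chi q_F}(s_p)\le\frac{5(n+r)}P\le\frac m8.$$

Fix the mode $(P,p)$. By (11) and (13),

$$R\operatorname{Re}\frac{D_\ell'}{D_\ell}(s_p)\le\frac m8+2r+2. \tag{19}$$

The definition of $k$ gives $\delta\le2e^{1-k}$. For large $k$, Lemma 3 therefore yields

$$|f(\mathrm i\omega_j)|\le\epsilon:=e^{-k/2}\le\tfrac14.$$

By (15), $|S(\mathrm i\omega_j)|\le\epsilon$ as well. Call the gap $[\omega_j,\omega_{j+1}]$ *low* if $|S(\mathrm i\omega)|^2\le2\epsilon$ throughout it, and *high* otherwise.

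*Case 1: at least half of the $m-1$ gaps are low.* Their total length is at least $R/4$, and $-\log|S|\ge k/8$ on them. Lemma 6 gives $kR/X\le C$, which is (18).

*Case 2: at least half of the gaps are high.* For every $x>0$,

$$\frac1\epsilon\int_\epsilon^{2\epsilon}\big|\log|x-\lambda|\big|\,d\lambda\le|\log x|+4. \tag{20}$$

Indeed, if $x\ge4\epsilon$, then $x/2\le x-\lambda\le x$. If $x<4\epsilon$, then $|x-\lambda|\le1$, and the left side is at most $\log(1/\epsilon)+2$.

By (20), Fubini's theorem and Lemma 6, some $\lambda\in[\epsilon,2\epsilon]$ satisfies

$$\int\Big|\log\big||S|^2-\lambda\big|\Big|\,d\mu\le C. \tag{21}$$

The product $N_S:=SD_\ell=q_Ffs^{r+1}M_\ell$ is a real polynomial. Put

$$Q(s):=N_S(s)N_S(-s)-\lambda D_\ell(s)D_\ell(-s).$$

On the axis, $Q=(|S|^2-\lambda)|D_\ell|^2$, and $Q\not\equiv0$ by (21). In a high gap, $|S|^2$ is below $\lambda$ at both endpoints and above $\lambda$ somewhere inside. So $Q$ has at least $m-1$ distinct zeros $\mathrm i\omega$ with $|\omega-\nu_p|\le R/2$.

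Let $U$ be the Poisson integral of $\log\big||S|^2-\lambda\big|$. Since $D_\ell$ has no zeros in $\mathbb C_+$, (16) gives

$$U(s)=\text{const}+\sum_{Q(z)=0}\log|s-z^\flat|-2\log|D_\ell(s)|,$$

with zeros counted by multiplicity. Let $\partial$ denote differentiation with respect to $\operatorname{Re}s$. Every term of the sum has a positive derivative at $s_p$. Each of the $m-1$ zeros just found contributes at least $4/(5R)$. By (19), for large $m$,

$$R\,\partial U(s_p)\ge\tfrac45(m-1)-\tfrac m4-4r-4\ge\tfrac m2. \tag{22}$$

On the other hand, the derivative of the Poisson kernel at $s_p$ has modulus at most

$$\frac1{\pi(R^2+(\omega-\nu_p)^2)}\le\frac{3X}{R^2}\cdot\frac X{\pi(X^2+\omega^2)},$$

because $X\ge2$, $R\le1$ and $\nu_p\le2$. So (21) gives $|\partial U(s_p)|\le CX/R^2$. Together with (22), this yields $X\ge cmR\ge ckR$, which is (18). $\square$

## VIII. Conclusion

In the regulator of [1], model accuracy has a cost in observer gain, already for a chain of two integrators. For identifiers that settle on constant data, we determined this cost up to constant factors in two disturbance classes. With one unknown frequency, the threshold diverges as the relative prediction error tends to zero. With $m$ labelled frequencies, exact regulation with a bounded threshold is possible, and in the worst case it takes a filter of order $m^2$. Relative degree one and amplitudes bounded away from zero are not settled here.

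## Appendix

### A. Proof of Lemma 1

At all times $|v|\le\bar\psi+2\le7\Lambda$. The $e$-equations in (5) hold whether or not $u$ saturates. In the coordinates $\ell^{r+1-i}e_i$, their matrix is $\ell$ times a fixed Hurwitz matrix. Therefore

$$|e(t)|\le C\ell^r\exp(-c\ell t)+C\Lambda/\ell.$$

Since $u$ is bounded, there is $t_1>0$, depending only on the fixed data, such that $|x(t)-x(0)|\le1$ on $[0,t_1]$. If $\ell\ge C\Lambda$, the signal $\nu:=-\sum_i\chi_{r-i}e_{i+1}$ satisfies $|\nu|\le1$ for $t\ge t_1$.

The argument of $\operatorname{sat}$ is $d+Kx+\nu$. By the choice of $\bar u$ and a continuation argument, its modulus is at most $\bar u-1$ for all $t\ge t_1$. So $u$ is unsaturated from $t_1$ on, and $|x|\le C$ at all times. The variables $(\hat x,\hat\sigma)$ are then bounded, and so is $\eta$, since $F$ is Hurwitz.

On $\overline{\mathbb C_+}$ we have

$$|M_\ell|\le C(|s|+\ell)^r,\qquad|H_\ell|\ge c(|s|+\ell)^{r+1},\qquad|\chi|\ge c(1+|s|)^r.$$

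The maximum principle also gives $|s(1-f)|\le\Lambda$ there. Hence, for $\ell\ge C\Lambda$,

$$\Big|\frac{M_\ell}{\chi H_\ell}\Big|\le\frac C\ell,\qquad|Z_\ell|\le\frac14. \tag{23}$$

By (8), $D_\ell$ is Hurwitz.

Once $\partial\hat\gamma/\partial\eta=\Gamma$, the unclipped loop is (5) with

$$v=\Gamma\dot{\tilde\eta}-\sum_j\operatorname{Re}[\mathrm i\omega_jf(\mathrm i\omega_j)w_j].$$

Its steady state, marked by the subscript $\infty$, has

$$v_\infty=-\sum_j\operatorname{Re}\frac{\mathrm i\omega_jf(\mathrm i\omega_j)w_j}{1-Z_\ell(\mathrm i\omega_j)}. \tag{24}$$

Thus $|\dot d+v_\infty|\le2+8/3<\bar\psi$, and this steady state also solves the clipped loop.

Clipping is 1-Lipschitz, so $|v-v_\infty|\le|\Gamma(\dot{\tilde\eta}-\dot{\tilde\eta}_\infty)|$. The signal on the right is the response of $Z_\ell$ to $v-v_\infty$, plus an exponentially decaying term. Taking $L^2$ norms on finite intervals and using (23) shows that $v-v_\infty\in L^2$. Since (5) is Hurwitz, $y-y_\infty\to0$. The stated bound now follows from (6), (23) and (24). $\square$

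### B. Proof of Lemma 2

Let $J$ be the absolute integer constant fixed in (26) below.

*Orders $N\le68Jm$.* For $\omega_0\in[1,2]$, the function $(s^2+\omega_0^2)/(s+2)^2$ is bounded by one on the axis and has $\mathcal B\le4$. If $k=m$, multiply these functions over $\omega_0=\omega_1,\dots,\omega_m$. If $k<m$, take the $k$-th power of $(s^2+2)/(s+2)^2$, a function whose modulus on $\mathrm i[1,2]$ is at most $1/4$. In both cases the order is at most $2k\le N$, and

$$\mathcal B(f)\le4k\le Ckm/(m+N).$$

*Orders $N>68Jm$.* We start from narrow notch filters and cancel their poles without increasing their norm. Put

$$\nu:=\Big\lfloor\frac N{4Jk}\Big\rfloor\ge17,\qquad a:=\frac{17}\nu\le1,\qquad z_j:=\mathrm i\omega_j-a,\qquad\zeta_j(s):=\frac a{s-z_j}.$$

The notch $1-\zeta_j$ vanishes at $\mathrm i\omega_j$, and $|1-\zeta_j|^2=1-|\zeta_j|^2$ on the axis. Define

$$\beta(s):=\Big(\frac{2-s}{2+s}\Big)^\nu,\qquad E_j(s):=\frac{\beta(s)-\beta(z_j)}{(s-z_j)\beta'(z_j)}.$$

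Then $E_j(z_j)=1$, $E_j(\infty)=0$, and the only pole of $E_j$ is $-2$, of order $\nu$.

We have $|\beta|=1$ on the axis and $1\le|\beta(z_j)|\le(1+2a)^\nu\le e^{34}$. Since $\beta'/\beta=-4\nu/(4-s^2)$ and $|z_j|^2\le5$, also $|\beta'(z_j)|\ge\nu|\beta(z_j)|/3$. Hence

$$|E_j|\le\frac6{17}|\zeta_j|\ \text{ on the axis},\qquad|E_j(z_l)|\le\frac{3(1+e^{34})}{\nu|\omega_j-\omega_l|}\ \text{ if }\omega_j\ne\omega_l. \tag{25}$$

Call a set $\mathcal Z$ of indices *separated* if its frequencies are pairwise at least $C_0/\nu$ apart. By (25) and the convergence of $\sum i^{-2}$, the absolute constant $C_0$ can be chosen so that

$$\sum_{j\in\mathcal Z\setminus\{l\}}|E_j(z_l)|^2\le\tfrac12$$

for every separated $\mathcal Z$ and every $l\in\mathcal Z$. Set

$$J:=\lceil4(1+C_0^2/17^2)\rceil. \tag{26}$$

Let $\mathcal Z$ be separated. By diagonal dominance, there are complex numbers $|t_j|\le2$ such that $E:=\sum_{j\in\mathcal Z}t_jE_j^2$ equals one at every $z_l$ with $l\in\mathcal Z$. Define

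$$g_{\mathcal Z}:=(1-E)\prod_{j\in\mathcal Z}(1-\zeta_j).$$

The poles $z_j$ cancel, so the only pole of $g_{\mathcal Z}$ is $-2$, of order at most $2\nu$. Moreover $g_{\mathcal Z}(\infty)=1$, and $g_{\mathcal Z}(\mathrm i\omega_j)=0$ for $j\in\mathcal Z$.

On the axis, (25) gives $|E|\le\frac14\sum_{j\in\mathcal Z}|\zeta_j|^2$. Therefore

$$|g_{\mathcal Z}|\le\exp\Big(-\frac14\sum_{j\in\mathcal Z}|\zeta_j|^2\Big),\qquad|1-g_{\mathcal Z}|\le\frac54\sum_{j\in\mathcal Z}|\zeta_j|. \tag{27}$$

In particular $|g_{\mathcal Z}|\le1$ on the axis. By (26), $|g_{\mathcal Z}(\mathrm i\omega)|\le e^{-1/J}$ whenever $\omega$ is within $C_0/\nu$ of a frequency of $\mathcal Z$.

Let $\mathcal Z_1$ be a maximal separated subset of $\{1,\dots,m\}$. Let $\mathcal Z_2$ be a maximal separated subset of the remaining indices, and continue up to $\mathcal Z_{Jk}$. For an empty set put $g_\emptyset:=1$. Take

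$$f(s):=\prod_{l=1}^{Jk}g_{\mathcal Z_l}(s)\,\overline{g_{\mathcal Z_l}(\bar s)}.$$

This function is real rational and bounded by one on the axis. Its only pole is $-2$, of order at most $4\nu Jk\le N$.

It vanishes at every selected frequency. By maximality, an unselected frequency is within $C_0/\nu$ of a frequency of each $\mathcal Z_l$, so $|f|\le e^{-k}$ there. If $k=m$, no frequency is left unselected.

Finally, for $|\omega|\ge4$ we have $|\zeta_j(\pm\mathrm i\omega)|\le2a/|\omega|$. The sets $\mathcal Z_l$ are disjoint, so (27) gives

$$|\omega|\,|1-f(\mathrm i\omega)|\le5am\le Ckm/(m+N).$$

For $|\omega|\le4$, the left side is at most $8$. $\square$
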